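\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\begin{frontmatter}

\title{A linearization principle for minimal single-loop reset systems with time-delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The zero-crossing resetting law is discontinuous: a delay-free reset loop can reach the origin in finite time and yet be destabilized by cubic terms. We prove that a time-delay rules this out. Consider a single-input single-output loop with a positive delay, a minimal linear open loop, and an output that does not jump at resets. Assume either that resets are time-regularized, or that the reset states are set to zero and are not driven by the other states. Then exponential stability is equivalent to input-to-state stability with respect to disturbances and zero-detection errors. It is also equivalent to the existence of a Lyapunov-Krasovskii functional that is Lipschitz in the state for each value of a timer and a sign. It implies positive parameter and delay margins, and local exponential stability of nonlinear time-varying reset systems with continuous output and triggering signals that have the loop as first approximation. Without time regularization, this last implication is an equivalence. The base system may be unstable, and crossings need not be transversal.
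\end{abstract}

\end{frontmatter}

\section{Introduction}

A reset controller is a linear controller some of whose states are re-initialized when the error vanishes. The idea goes back to Clegg \cite{clegg}, and its modern formulation to Beker, Hollot, Chait and Han \cite{beker}. Plants with time-delay are among its main targets \cite{book}. For such plants, Lyapunov-Krasovskii conditions were obtained in \cite{BB09,BB10} when the base system is linear and time-invariant (LTI). Ba\~nos and Dav\'o \cite{BD} then gave a Lyapunov-Krasovskii theorem for a nonlinear and time-varying base system. These conditions are only sufficient, and \cite{BD} points out the lack of a general way of finding a functional in the nonlinear case.

For differential equations, with or without delay, the usual remedy is Lyapunov's indirect method: exponential stability of the first approximation implies local exponential stability \cite{hale}. Any design based on a linear model relies on such a principle. For the zero-crossing law there is a serious obstacle. If the error touches zero without changing sign, an arbitrarily small perturbation can suppress the reset and change the state by an amount comparable to the state itself (see \cite{BMBD} on continuous dependence). Example 4.2 below shows that the principle is in fact false for delay-free loops.

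The theory of hybrid systems deals with this obstacle by enlarging the set of solutions until it is closed under limits. Stability of the enlarged system is robust and can be tested on homogeneous approximations \cite{GST,GT}; systems with memory are treated in \cite{LT}. For reset systems, closed models are obtained by replacing zero-crossings with a sector condition \cite{NZT}, or by adding a variable that stores the sign of the error \cite{BB22}. These robustness results assume stability of all solutions of the enlarged system. They do not deduce it from stability of the original one. Necessary and sufficient conditions for infinite-dimensional impulsive systems have recently been given in \cite{BFP}, but for jump instants that do not depend on the state.

The main result of this work is that, in a loop with a positive delay, the enlargement by a sign variable does not change the worst-case growth rate. We prove this for single-input single-output loops whose open loop is minimal and whose output does not jump. Resets may be time-regularized; if they are not, the reset states must be set to zero and must not be driven by the other states. For these loops, exponential stability alone yields input-to-state stability, a converse Lyapunov-Krasovskii theorem, and the indirect method. The reason is that the initial history can be designed to decide any finite number of future ambiguous resets. This can fail when the error vanishes on whole intervals, and an ergodic argument shows that such intervals do not affect the growth rate.

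The sign variable is borrowed from \cite{BB22}, and the passage from a closed model to robustness follows the pattern of \cite{GST,GT,LT}. Realizing a maximal growth rate by an invariant measure is a known device \cite{schreiber}, and so is defining a Lyapunov function as a supremum along trajectories \cite{yoshizawa}. To our knowledge, the equality of the two growth rates is new.

Section 2 describes the model, and Section 3 contains the main result. Section 4 applies it to LTI and to nonlinear base systems, and shows that neither the delay nor minimality can be dropped. Section 5 concludes.\\

{\em Notation:} $|\cdot|$ is the Euclidean norm and the induced matrix norm, and $\|\cdot\|$ is the supremum norm of a function. Trajectories are left-continuous, with right limits $x(t^+)$. The {\em phase} of an instant $t$ is its remainder modulo the delay $h$.

\section{Preliminaries}

Consider the reset loop
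\begin{equation}\label{sys}
\dot x(t)=Ax(t)+By(t),\qquad y(t)=Cx(t-h),\qquad x(t^+)=Rx(t)\quad (t\in S),
\end{equation}
where $x(t)\in\R^n$, the scalar $y$ is the error, and $S$ is the set of reset instants. The base system corresponds to $S=\varnothing$. Equation (\ref{sys}) describes a reset controller in feedback with a strictly proper plant and a delay, the feedback sign being absorbed in $C$. A delay at the plant input is brought to this form by advancing the plant state by $h$. Let $\Delta\ge0$ be the time regularization constant. We assume:

\begin{itemize}
\item[(H1)] $h>0$, $n\ge2$, the triple $(A,B,C)$ is minimal, and $CR=C$.
\item[(H2)] Either $\Delta>0$, or $\Delta=0$ and, for a splitting $x=(x_p,x_r)$,
\begin{equation}\label{block}
A=\begin{pmatrix}A_p&A_{pr}\\0&A_r\end{pmatrix},\qquad R=\begin{pmatrix}I&0\\0&0\end{pmatrix}.
\end{equation}
\end{itemize}
The form (\ref{block}) covers a Clegg integrator, a first order reset element, or any fully reset controller acting on the error, followed by linear dynamics.

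The initial state is an element $\xi=(x^0,\phi)$ of the Banach space
\[
\X=\{(x^0,\phi)\in\R^n\times \mathcal{C}([0,h],\R):\ \phi(h)=Cx^0\},\qquad \|\xi\|=\max\{|x^0|,\|\phi\|\}.
\]
We set $x(0)=x^0$ and $y=\phi$ on $[0,h]$, and impose $y(t)=Cx(t-h)$ for $t\ge h$. Since $CR=C$, the error is continuous. The state at time $t$ is $\xi(t)=(x(t^+),y(t+\cdot)|_{[0,h]})$.

The zero-crossing law is the following. If $\Delta>0$, an initial timer $\tau\in[0,\Delta]$ is given. The first reset occurs at the first zero of $y$ in $[\Delta-\tau,\infty)$, and a reset at $t$ is followed by one at the first zero in $[t+\Delta,\infty)$. If $\Delta=0$, then $S$ is the set of all zeros of $y$. This set may have accumulation points. An equation $\dot x=v$ with resets on a closed set $S$ is then understood as $\dot x_p=v_p$, together with $\dot x_r=v_r$ before the first reset and
\begin{equation}\label{last}
x_r(t^+)=\int_{\ell(t)}^t v_r(s)\,ds,\qquad \ell(t)=\max (S\cap[0,t]),
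\end{equation}
afterwards. In both cases the method of steps gives a unique {\em solution} on $[0,\infty)$. The loop is {\em exponentially stable} if there are $M,a>0$ such that all solutions satisfy $\|\xi(t)\|\le Me^{-at}\|\xi\|$.\\

We also need trajectories whose resets are prescribed. A {\em schedule} $\sigma$ of duration $T\ge0$ consists of a timer $\tau\in[0,\Delta]$, a compact and possibly empty set $S\subset[0,T]$, and a sign $q(t)\in\{-1,1\}$ that is constant on each component of $\R\setminus S$. We require that $S\subset[\Delta-\tau,T]$ and that distinct points of $S$ be at least $\Delta$ apart. An instant $t\in(0,T)$ is {\em armed} if $t>\Delta-\tau$ and $[t-\Delta,t]\cap S=\varnothing$.

An {\em arc} with schedule $\sigma$ is a trajectory on $[0,T]$ of
\begin{equation}\label{forced}
\dot x=Ax+By+d,\qquad x(t^+)=Rx(t)+w(t)\quad(t\in S),
\end{equation}
with $y$ defined as before. Here $Cw=0$, and $w=0$ if $\Delta=0$. For a fixed schedule, the arc is linear in $(\xi,d,w)$. Its {\em defect} is the least $\mu\ge0$ such that
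\begin{equation}\label{defect}
|y(t)|\le\mu\ \text{ on }S,\qquad q(t)y(t)\ge-\mu\ \text{ at all armed instants.}
\end{equation}
For the unforced arc ($d=w=0$), the final state $\xi(T)$ and the defect are written $\Phi(\xi,\sigma)$ and $D(\xi,\sigma)$.

An arc is a {\em $\mu$-arc} if $|d|$, $|w|$ and its defect are at most $\mu$. For instance, if the zero-crossing law is applied to $y+\nu$, where $\nu$ is a continuous noise with $|\nu|\le\mu$, then (\ref{defect}) holds for suitable signs. A $0$-arc is called {\em relaxed}. Every solution gives relaxed arcs. A relaxed arc, however, may also skip a reset where the error only touches zero, or vanishes just as the timer expires.

The initial and final {\em configurations} of an arc are $(\xi,\tau,q(-\infty))$ and $(\xi(T),\tau',q(+\infty))$. Here $\tau'=\min\{\Delta,T-\max S\}$, with $\max S$ replaced by $-\tau$ if $S=\varnothing$. An arc can be cut at any instant, and two arcs with matching configurations can be joined. The defect of the whole is the larger of the defects of the two parts.\\

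{\bf Lemma 2.1}: (i) For each $T$ there is $M_T\ge1$ such that every arc of duration at most $T$ with $|d|,|w|\le\mu$ satisfies $\|\xi(t)\|\le M_T(\|\xi\|+\mu)$.

(ii) The unforced arcs of duration $h$ that start in the unit ball end in a compact set $\mathcal K\subset\X$.

(iii) $\Phi$ depends continuously on the initial state, the duration and the set $S$ (in the Hausdorff metric, with $\varnothing$ isolated). Let $\xi_i\to\xi$ and let the schedules $\sigma_i$ have bounded durations. Then, along a subsequence, the durations and the initial and final configurations of the unforced arcs $(\xi_i,\sigma_i)$ converge to those of an unforced arc $(\xi,\sigma)$ with $D(\xi,\sigma)\le\liminf D(\xi_i,\sigma_i)$.\\

{\bf Proof}: On each interval of length $h$ the error is known beforehand. Thus $x$ is given by variation of constants, with at most $1+h/\Delta$ jumps if $\Delta>0$, and with $x_r$ restarted from zero at $\ell(t)$ if $\Delta=0$. This gives (i). Since $Cx$ has no jumps and a bounded derivative, (ii) follows from the Arzel\`a-Ascoli theorem.

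For (iii), let $S_i\to S$, and continue the arcs without resets up to a common time. If $\Delta>0$, the reset instants converge one by one. If $\Delta=0$ and $S\ne\varnothing$, the first and last resets converge, and $\ell_i(t)\to\ell(t)$ for each $t>\min S$ that is not the right end of a component of $\R\setminus S$. Step by step, it follows that $x_i\to x$ boundedly outside a countable set, that $y_i\to y$ uniformly, and that the final states converge.

For the last assertion, extract a subsequence along which the durations, timers and reset sets converge. By a diagonal argument, the sign at one chosen point of each component of $\R\setminus S$ may be assumed eventually constant. This defines $\sigma$. Each point of $S$ is a limit of points of $S_i$. Each armed instant of $\sigma$ is eventually armed for $\sigma_i$, with the same sign. Hence (\ref{defect}) passes to the limit. $\Box$\\

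Let $\beta(T)$ and $\bar\beta(T)$ be the suprema of $\|\xi(T)\|$ over solutions and over relaxed arcs, respectively, with $\|\xi\|\le1$. Define the growth rates
\[
\lambda=\limsup_{T\to\infty}\frac{\log\beta(T)}{T},\qquad
\bar\lambda=\lim_{T\to\infty}\frac{\log\bar\beta(T)}{T}=\inf_{T>0}\frac{\log\bar\beta(T)}{T}.
\]
The limit exists and equals the infimum because $\bar\beta$ is submultiplicative and locally bounded. We have $-\infty\le\lambda\le\bar\lambda$, and exponential stability means $\lambda<0$.

\section{Main Result}

{\bf Proposition 3.1}: Assume (H1) and (H2). Then
\begin{equation}\label{equal}
\lambda=\bar\lambda,
\end{equation}
and the following statements are equivalent.
\begin{itemize}
\item[(a)] The loop (\ref{sys}) is exponentially stable.
\item[(b)] There are $M,a,\gamma>0$ such that, for all $\mu\ge0$, every $\mu$-arc satisfies
\begin{equation}\label{iss}
\|\xi(t)\|\le Me^{-at}\|\xi\|+\gamma\mu .
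\end{equation}
\item[(c)] There are $K,a>0$ and $V:\X\times[0,\Delta]\times\{-1,1\}\to[0,\infty)$ with
\[
\|\xi\|\le V(\xi,\tau,q)\le K\|\xi\|,\qquad |V(\xi,\tau,q)-V(\xi',\tau,q)|\le K\|\xi-\xi'\|,
\]
such that, whenever a relaxed arc of duration $t\ge0$ leads from $(\xi,\tau,q)$ to $(\xi',\tau',q')$,
\begin{equation}\label{lk}
V(\xi',\tau',q')\le e^{-at}\,V(\xi,\tau,q).
\end{equation}
\end{itemize}
In (b) and (c), $a$ may be any number in $(0,-\lambda)$. If $\Delta=0$, these statements are also equivalent to:
\begin{itemize}
\item[(d)] There are $M,a>0$ such that, for every $T$ and every $\xi$ in a dense subset of $\X$, at least one relaxed arc of duration $T$ from $\xi$ satisfies $\|\xi(T)\|\le Me^{-aT}\|\xi\|$.
\end{itemize}

Along solutions, (\ref{lk}) says that $\dot V\le-aV$ between resets and that $V$ does not increase at resets. Thus conditions of the type used in \cite{BD} become necessary once $V$ may depend on the timer and the sign. Statement (d) shows that the convention (\ref{last}) is immaterial for stability. Indeed, polynomial histories are dense, and they produce piecewise analytic solutions with finitely many effective resets on bounded intervals.

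The proof uses three lemmas. Writing $z_j(\theta)=x(jh+\theta)$ and $u_j(\theta)=y(jh+\theta)$, $\theta\in[0,h]$, turns an unforced arc of duration $Nh$ into a trajectory of the delay-free cascade
\begin{equation}\label{casc}
\dot z_j=Az_j+Bu_j,\qquad u_{j+1}=Cz_j,\qquad 0\le j<N,
\end{equation}
in which $z_j$ is reset when $jh+\theta\in S$. The input $u_0$ is the initial history. By (H1), the scalar transfer function $G(s)=C(sI-A)^{-1}B$ has degree $n$, so $G^N$ has degree $Nn$. Therefore, in the absence of resets, (\ref{casc}) is controllable from $u_0$ and observable from $u_N$.\\

{\bf Lemma 3.2}: Fix a schedule of duration $Nh$ and finitely many disjoint closed intervals in $(0,h)$ whose interiors contain the phases of all resets. On each interval, let a trajectory of (\ref{casc}) be given, with continuous input and with the scheduled resets. Then these trajectories are pieces of a single unforced arc $(\tilde x,\tilde y)$ with this schedule, and $\tilde x(jh)=0$, $\tilde y(jh)=0$ for $0\le j\le N$.\\

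{\bf Proof}: Prescribe zero state and input at $\theta=0$ and $\theta=h$. The complementary intervals contain no resets. On each of them, the continuous inputs vanishing at both ends are dense in $L^2$, so by controllability they reach every state. Hence any prescribed end values of the state and of the input can be joined. The resulting trajectory has $z_j(0)=z_j(h)=0$ for all $j$, so its components, placed one after another, form an arc. $\Box$\\

Call a relaxed arc of duration $Nh$ {\em thin} if $y$ vanishes on no subinterval of $[0,Nh]$ and $y(jh)\ne0$ for $0\le j\le N$.\\

{\bf Lemma 3.3}: Let $O$ and $O'$ be open neighborhoods of the initial and final states of a thin arc of duration $Nh$.

(i) If $\Delta>0$, some solution starts in $O$ and belongs to $O'$ at time $Nh$.

(ii) If $\Delta=0$, there is a nonempty open subset of $O$ from which every relaxed arc of duration $Nh$ ends in $O'$.\\

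{\bf Proof}: The set $Z$ of phases of the zeros of $y$ in $[0,Nh]$ is a compact nowhere dense subset of $(0,h)$, and it contains the phases of all resets. Given $\eta>0$, partition $[0,h]$ with mesh less than $\eta$ by points outside $Z$, keep the cells that meet $Z$, and shrink them slightly. We obtain finitely many disjoint closed intervals in $(0,h)$, each shorter than $\eta$ and meeting $Z$, whose interiors cover $Z$. Call them an {\em $\eta$-cover}.

({\em Case $\Delta>0$}) Fix $\theta\in Z$, and let $s_j$ be the value of $q$ immediately to the left of $jh+\theta$. We construct a trajectory of (\ref{casc}) near $\theta$ such that, for $0\le j<N$,
\begin{equation}\label{jet}
\bigl(u_j(\theta),\dot u_j(\theta^-)\bigr)=
\begin{cases}(0,-s_j),& jh+\theta\in S,\\ (s_j,0),& jh+\theta\notin S.\end{cases}
\end{equation}
For $j=0$, take $u_0$ affine. For $j\ge1$, the left side is the value at $\theta$ of $(Cz_{j-1},CAz_{j-1}+CBu_{j-1})$. The rows $C$ and $CA$ are independent, since $(C,A)$ is observable and $n\ge2$. So (\ref{jet}) is achieved by a choice of $z_{j-1}(\theta)$. Set $z_{N-1}(\theta)=0$. Solve (\ref{casc}) backward from $\theta$, and forward after applying the resets with phase $\theta$. The functions $u_j$ are continuous. Hence there is an open interval $W_\theta\ni\theta$, shorter than $\Delta$ and containing no other reset phase, on which
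\begin{equation}\label{sign}
q(jh+\vartheta)\,u_j(\vartheta)>0,\quad\text{unless } jh+\theta\in S\text{ and }\vartheta\ge\theta .
\end{equation}
The excepted instants are resets, or follow a reset by less than $\Delta$.

By compactness of $Z$, for small $\eta$ each interval of an $\eta$-cover lies in some $W_\theta$. Lemma 3.2 joins the corresponding local trajectories into an arc $(\tilde x,\tilde y)$. Consider the arc $(x+\epsilon\tilde x,y+\epsilon\tilde y)$ with $\epsilon>0$. By (\ref{jet}), its error vanishes on $S$.

Let $t\in[0,Nh]\setminus S$ be an instant at which the timer allows a reset. If the phase of $t$ lies in the cover, then $t$ is armed or is a limit of armed instants. Thus $q(t)y(t)\ge0$, while $q(t)\tilde y(t)>0$ by (\ref{sign}). At phases outside the cover, $|y|$ has a positive lower bound. So for all small $\epsilon$ the new error has no zero at any such $t$. The new arc therefore obeys the zero-crossing law, and (i) follows by letting $\epsilon\to0$.

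({\em Case $\Delta=0$}) Put $O_N=O'$. For $j<N$, let $O_j$ be the interior of the set of states from which every relaxed arc of duration $h$ ends in $O_{j+1}$. We show, by downward induction on $j$, that some relaxed arc of duration $jh$ leads from $O$ to $O_j$ and has, on $[0,jh]$, the same schedule and the same zeros as the given arc. For $j=N$ this is the given arc. For $j=0$ it gives $O\cap O_0\ne\varnothing$, which proves (ii).

Let $(x,y)$ be such an arc for $j+1$. Write $u(\theta)=y(jh+\theta)$, and let $S_j\subset(0,h)$ be the set of phases of its resets in $[jh,(j+1)h]$. By Lemma 2.1(iii) there is $\eta>0$ such that any state within $\eta$ of $\xi(jh)$, combined with any reset set within $\eta$ of $S_j$, leads to $O_{j+1}$ in time $h$. Choose $v$ with $Rv=v$ and $Cv=1$, and reduce $\eta$ so that $Ce^{As}v>0$ for $0\le s\le\eta$. Take an $\eta$-cover, and give each of its intervals $U=[\alpha,\alpha']$ a sign $s_U$ as follows.
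\begin{itemize}
\item If $U\cap S_j=\varnothing$, then $s_U$ is the value of $q$ on $jh+U$.
\item If $U\cap S_j\ne\varnothing$, then $s_U$ is opposite to the sign of $u(\alpha)$, which is nonzero.
\end{itemize}

For $j\ge1$, consider on $U$ the following trajectory of the cascade of length $j$:
\[
u_0=0,\qquad z_i=0\quad(i<j-1),\qquad z_{j-1}(\theta)=s_Ue^{A(\theta-\alpha)}v.
\]
By (\ref{block}), it stays in the range of $R$, so resets do not affect it. Lemma 3.2 gives an arc $(\tilde x,\tilde y)$ of duration $jh$ such that $\tilde y$ vanishes on $ih+U$ for $i<j$ and has the strict sign $s_U$ on $jh+U$. For $j=0$, take $\tilde x(0)=0$ and any continuous history $\tilde y$ with these signs and with $\tilde y(0)=\tilde y(h)=0$.

Add $\epsilon(\tilde x,\tilde y)$ to $(x,y)$, with $\epsilon>0$ small. The initial state stays in $O$, and the zeros and signs of the error on $[0,jh]$ do not change. The function $u+\epsilon\tilde y(jh+\cdot)$ can vanish only in the interiors of the intervals $U$ that meet $S_j$. In each of these intervals it takes both signs, at $\alpha$ and at a point of $S_j$. Both properties persist under small uniform changes. Hence every relaxed arc of duration $h$ that starts near the new state at time $jh$ resets in each of these intervals and nowhere else. Its reset set is within $\eta$ of $S_j$, so it ends in $O_{j+1}$. The new state thus belongs to $O_j$. $\Box$\\

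{\bf Lemma 3.4}: There is $c>0$ with the following property. If $j\ge1$, and a relaxed arc of duration $(j+1)h$ has $y=0$ on $J$ and on $jh+J$ for some open interval $J\subset(0,h)$, then
\[
\|\xi((j+1)h)\|\le M_h^2\,\frac{(ch)^j}{j!}\,\|\xi\|.
\]

{\bf Proof}: Since $S$ is closed, $J$ can be shrunk so that each interval $ih+J$, $0\le i<j$, either misses $S$ or lies in $S$. The second case requires $\Delta=0$. Then $y=0$ and $x_r=0$ on that interval, so by (\ref{block}) the base equation holds there too. Thus (\ref{casc}), with $N=j$, holds on $J$ without resets, with zero input and zero output. By observability, $x(ih+\theta)=0$ for $0\le i<j$, where $\theta$ is any fixed point of $J$.

Put $p_i(s)=|y(ih+\theta+s)|$ for $s\in[0,h]$. Variation of constants from the zero state gives a constant $c$, independent of the arc, such that
\[
\max\{|x((ih+\theta+s)^+)|,\ p_{i+1}(s)\}\le c\int_0^s p_i(s')\,ds',\qquad 0\le i<j .
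\]
Iteration yields $\|\xi(jh+\theta)\|\le (ch)^j\|\xi(\theta)\|/j!$. Lemma 2.1(i), applied on $[0,\theta]$ and on $[jh+\theta,(j+1)h]$, completes the proof. $\Box$\\

{\bf Proof of Proposition 3.1}: ({\em An invariant measure}) If $\bar\lambda=-\infty$, then (\ref{equal}) is trivial. Suppose that $\bar\lambda$ is finite. Let $\Omega$ be the Polish space of sequences $(\zeta_j,\tau_j,q_j,r_j)_{j\ge0}$ with
\[
\zeta_j\in\X,\quad\|\zeta_j\|=1,\qquad \tau_j\in[0,\Delta],\qquad q_j=\pm1,\qquad 0<r_j\le M_h,
\]
with the product topology. A sequence is {\em admissible at $j$} if a relaxed arc of duration $h$ leads from $(\zeta_j,\tau_j,q_j)$ to $(r_j\zeta_{j+1},\tau_{j+1},q_{j+1})$. By Lemma 2.1(iii), this condition is closed.

For each $m\ge1$, choose a relaxed arc of duration $mh$ from a unit state, with final norm at least $\frac12e^{\bar\lambda mh}$. Cut it at the multiples of $h$, normalize the states, and fill the remaining entries arbitrarily. This gives $\omega^m\in\Omega$, admissible at $0,\dots,m-1$, with
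\begin{equation}\label{avg}
\frac1m\sum_{j<m}\log r_j\ge\bar\lambda h-\frac{\log2}{m}.
\end{equation}
Let $P_m$ be the average of the point masses at the shifts of $\omega^m$ by $0,\dots,m-1$.

Since $r_j\le M_h$, (\ref{avg}) shows that the fraction of indices $j<m$ with $r_j<\epsilon$ is at most $c_1/\log(M_h/\epsilon)$, with $c_1$ independent of $m$ and of $\epsilon\in(0,1)$. If $j<m$ and $r_j\ge\epsilon$, then $\zeta_{j+1}$ lies in the compact set $\{k/r:k\in\mathcal K,\ \epsilon\le r\le M_h\}$. For any fixed coordinate, the entries of index $0$ or at least $m$ carry mass $O(1/m)$. So each sequence of coordinate marginals is tight, and hence $(P_m)$ is tight.

By Prokhorov's theorem, a subsequence converges weakly to a probability measure $P$. This measure is shift-invariant, and almost every sequence is admissible at all $j$. Since $\log r_0$ is continuous and bounded above, (\ref{avg}) gives
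\begin{equation}\label{mean}
\int\log r_0\,dP\ge\bar\lambda h .
\end{equation}
In particular, $\log r_0$ is integrable. By Birkhoff's theorem, $\frac1j\log(r_0\cdots r_j)$ has a finite limit almost surely.

({\em Equality of the growth rates}) A sequence admissible at all $j$ defines, by scaling and joining, relaxed arcs of every duration. Their error on $[jh,(j+1)h]$ is a positive multiple of the history component of $\zeta_j$.

For an open interval $J\subset(0,h)$ with rational ends, let $E_J$ be the event that the history component of $\zeta_0$ vanishes on $J$. By Poincar\'e's recurrence theorem, almost every point of $E_J$ returns to $E_J$ after $j$ shifts for infinitely many $j$. For these $j$, Lemma 3.4 gives $r_0\cdots r_j\le M_h^2(ch)^j/j!$, which is incompatible with a finite Birkhoff limit. Hence $P(E_J)=0$. There are countably many intervals $J$ and $P$ is invariant, so almost surely the error vanishes on no interval.

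Fix $N\ge1$. By (\ref{mean}) and invariance, one of these sequences satisfies $r_0\cdots r_N\ge e^{\bar\lambda(N+1)h}$. The zeros of its error are nowhere dense, so there is $s\in(0,h)$ with $y(s+jh)\ne0$ for $0\le j\le N$. The part of the arc on $[s,s+Nh]$ is thin. By Lemma 3.3, its initial and final states are limits of those of solutions. Therefore
\begin{equation}\label{thinbound}
\|\xi(s+Nh)\|\le\beta(Nh)\,\|\xi(s)\|.
\end{equation}
Applying Lemma 2.1(i) to the two remaining parts gives $e^{\bar\lambda(N+1)h}\le M_h^2\beta(Nh)$. Letting $N\to\infty$ proves (\ref{equal}).

If $\Delta=0$ and (d) holds, the open set in Lemma 3.3(ii) meets the dense set in (d). So (\ref{thinbound}) holds with $Me^{-aNh}$ in place of $\beta(Nh)$, and $\bar\lambda\le-a$. Thus (d) implies (a). It is clear that (a) implies (d), and that each of (b) and (c) implies (a). It remains to derive (b) and (c) from (a).

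({\em A finite-horizon inequality}) Let $0<a<-\lambda=-\bar\lambda$. Choose $T>h$ with $M_h\bar\beta(t-h)<e^{-at}$ for all $t\ge T$. We claim that, for some $L$,
\begin{equation}\label{star}
\|\Phi(\xi,\sigma)\|\le e^{-at}\|\xi\|+L\,D(\xi,\sigma)
\end{equation}
for all $\xi$ and all schedules $\sigma$ of duration $t\in[T,2T]$.

Otherwise, by homogeneity, (\ref{star}) fails with $L=i$ for some unit states $\xi_i$ and schedules $\sigma_i$. The left sides are bounded, so $D(\xi_i,\sigma_i)\to0$. Cut these arcs at time $h$, where their states lie in $\mathcal K$. By Lemma 2.1(iii), a subsequence of the second parts converges to a relaxed arc of some duration $t-h$, with $t\in[T,2T]$. Its initial norm is at most $M_h$ and its final norm is at least $e^{-at}$. This contradicts the choice of $T$.

({\em Input-to-state stability}) Compare a $\mu$-arc of duration $T$ with the unforced arc that has the same initial state and schedule. By linearity, their states and errors differ by at most $M_T\mu$. So the unforced arc has defect at most $(1+M_T)\mu$, and (\ref{star}) gives
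\[
\|\xi(T)\|\le e^{-aT}\|\xi\|+\bigl(M_T+L(1+M_T)\bigr)\mu .
\]
Iterating, and using Lemma 2.1(i) on the last incomplete interval, yields (\ref{iss}).

({\em The functional}) Define
\begin{equation}\label{V}
V(\xi,\tau,q)=\sup_\sigma\ e^{at}\bigl(\|\Phi(\xi,\sigma)\|-L\,D(\xi,\sigma)\bigr),
\end{equation}
where $\sigma$ ranges over the schedules with initial timer $\tau$, initial sign $q$, and duration $t\le T$. The schedule of duration $0$ without resets gives $V\ge\|\xi\|$. Each term of (\ref{V}) vanishes at $\xi=0$ and is Lipschitz in $\xi$ with constant $K=e^{aT}M_T(1+L)$. The same is therefore true of $V$.

By (\ref{star}), allowing durations up to $2T$ does not change the supremum. Let a relaxed arc of duration $s\le T$ lead from $(\xi,\tau,q)$ to $(\xi',\tau',q')$. Placing it in front of any arc that competes in $V(\xi',\tau',q')$ preserves the final state and the defect, and adds $s$ to the duration. Hence $e^{as}V(\xi',\tau',q')\le V(\xi,\tau,q)$. Longer arcs are cut into parts of duration at most $T$. This proves (\ref{lk}). $\Box$

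\section{Application cases}

Fix $H\ge h$ and write $x_t(\theta)=x(t+\theta)$, $\theta\in[-H,0]$. Both applications use the following small-gain consequence of (\ref{iss}).\\

{\bf Lemma 4.1}: Let (\ref{sys}) satisfy (H1), (H2) and be exponentially stable. There are $\epsilon,M,a>0$ with the following property. Let $x$ be locally bounded on $[t_0-H,t_1)$, with $Cx$ continuous. Suppose that on each $[s,t]\subset[t_0,t_1)$ it defines a $\mu$-arc with $\mu=\epsilon\sup_{[s-H,t]}|x|$. Then
\begin{equation}\label{decay}
\|x_t\|\le Me^{-a(t-t_0)}\|x_{t_0}\|,\qquad t_0\le t<t_1 .
\end{equation}

{\bf Proof}: By (\ref{iss}), there are $M_1\ge1$ and $a_1>0$ such that
\[
|x(t)|\le M_1e^{-a_1(t-s)}\|x_s\|+\gamma\epsilon\sup_{[s-H,t]}|x| .
\]
Take $\gamma\epsilon\le1/(8M_1)$. Taking suprema gives $\sup_{[s-H,t]}|x|\le2M_1\|x_s\|$, and then $|x(t)|\le(M_1e^{-a_1(t-s)}+\frac14)\|x_s\|$. So $\|x_t\|$ is halved after a fixed time, and (\ref{decay}) follows. $\Box$

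\subsection{Stability margins for an LTI base system}

{\bf Proposition 4.2}: Let (\ref{sys}) satisfy (H1), (H2) and be exponentially stable. Then so is every loop with $C'R'=C'$ whose data $(A',B',C',R',h',\Delta')$ are close enough to $(A,B,C,R,h,\Delta)$, provided that the form (\ref{block}) is kept when $\Delta=0$. In particular, a loop with $\Delta=0$ stays exponentially stable under all sufficiently small time regularizations.\\

{\bf Proof}: After a change of coordinates close to the identity, block diagonal if $\Delta=0$, we may assume $C'=C$. If $\Delta>0$, a rescaling of time gives also $\Delta'=\Delta$.

Take $H=4h$ and $h'\le3h/2$, and let $x$ solve the modified loop. For $t\ge4h$, the function $Cx$ is Lipschitz on $[t-2h,t]$ with constant $c\|x_t\|$, where $c$ is uniform over nearby data. Hence
\[
|Cx(t-h')-Cx(t-h)|\le c\,|h'-h|\,\|x_t\| .
\]
If $\Delta=0<\Delta'\le h/2$, then also $|Cx(t-h')|\le c\Delta'\|x_t\|$ whenever $t$ follows a reset by at most $\Delta'$. These inequalities bound the defect of $x$, regarded as an arc of the original loop. Its forcing terms are
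\[
d=(A'-A)x+B'Cx(t-h')-BCx(t-h),\qquad w=(R'-R)x,
\]
and $Cw=0$. For close enough data, Lemma 4.1 applies with $t_0=4h$. On $[0,4h]$, use Lemma 2.1(i) for the modified loop. $\Box$\\

{\bf Example 4.1:} Consider an integrator controlled by a Clegg integrator:
\begin{equation}\label{ci}
\dot x_1=x_2,\qquad \dot x_2=y=-x_1(t-h),\qquad R=\mathrm{diag}(1,0),\qquad\Delta=0 .
\end{equation}
Let $0<h\le1/6$. The base system is unstable: the roots $\pm i$ of $s^2+e^{-sh}$ move to the right as $h$ leaves $0$, and no root meets the imaginary axis for $0<h<2\pi$. Conditions that imply stability of the base system, such as \cite[Proposition 4.1]{BD}, therefore do not apply.

Suppose that $x_1>0$ on $(t_0,t_1)\subset(0,\infty)$. Then $x_1$ is concave on $(t_0+h,t_1)$, so $x_1(t-h)\ge x_1(t)/2$ and $\ddot x_1+x_1/2\le0$ on $(t_0+3h,t_1)$. Sturm comparison gives $t_1-t_0\le3h+\pi\sqrt2<5$, and the same holds where $x_1<0$. Thus $|x_2(t)|\le5\sup_{[t-h-5,t-h]}|x_1|$ for $t\ge6$. Because of the reset, $|x_1|$ can increase only during the first $h$ time units after its latest zero. Hence
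\[
|x_1(t)|\le5h\sup_{[t-11,t-h]}|x_1|,\qquad t\ge11 .
\]
Since $5h<1$, the loop is exponentially stable. By Propositions 3.1 and 4.2, it satisfies (\ref{iss}), has a functional as in (c), and has positive margins.

\subsection{The indirect method for a nonlinear and time-varying base system}

Consider, as in \cite{BD}, the system
\begin{equation}\label{nl}
\dot x(t)=f(t,x_t),\qquad x(t^+)=I(t,x_t)\quad(t\in S).
\end{equation}
Here $S$ is generated by the law of Section 2, with a triggering signal $g(t,x_t)$ in place of $y(t)$. The maps $f$, $I$, $g$ vanish at $\psi=0$. We assume that $CI(t,\psi)=C\psi(0)$, and that $I(t,\psi)=R\psi(0)$ if $\Delta=0$. Solutions are required to have $Cx$ continuous, initial function included, and $g(t,x_t)$ continuous. The distance from (\ref{sys}) is measured by
\[
\rho(\delta)=\sup_{\substack{t\ge0\\0<\|\psi\|\le\delta}}
\frac{|f-A\psi(0)-BC\psi(-h)|+|I-R\psi(0)|+|g-C\psi(-h)|}{\|\psi\|},
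\]
where $f$, $I$, $g$ are evaluated at $(t,\psi)$. The loop (\ref{sys}) is the {\em first approximation} of (\ref{nl}) if $\rho(\delta)\to0$ as $\delta\to0$.\\

{\bf Proposition 4.3}: Assume (H1) and (H2).

(i) Let (\ref{sys}) be exponentially stable. There are $\epsilon,M,a>0$, depending only on (\ref{sys}) and $H$, with the following property. If $\rho(\delta)\le\epsilon$ for some $\delta>0$, then there is $\delta_0>0$ such that every solution of (\ref{nl}) with $\|x_{t_0}\|\le\delta_0$ satisfies (\ref{decay}) on its interval of existence. This applies, in particular, when (\ref{sys}) is the first approximation. If $\delta=\infty$, one may take $\delta_0=\infty$.

(ii) Conversely, let $\Delta=0$ and let (\ref{sys}) be the first approximation of (\ref{nl}). Suppose that, for some $M,a>0$, every small enough continuous initial function at $t_0=0$ has a solution on $[0,\infty)$ that satisfies (\ref{decay}). Then (\ref{sys}) is exponentially stable.\\

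{\bf Proof}: (i) The signal $g(t,x_t)$ vanishes on $S$. By continuity, it has a constant sign on the armed part of each component of $\R\setminus S$. So, while $\|x_t\|\le\delta$, the hypothesis of Lemma 4.1 holds. Choose $\delta_0$ with $(1+|R|+\epsilon)M\delta_0<\delta$. Then (\ref{decay}) prevents $\|x_t\|$ from reaching $\delta$, whether by flowing or by a reset.

(ii) Fix $T$, a state $\xi=(x^0,\phi)$, and $v$ with $Cv=1$. Put $\psi(\theta-h)=x^0+v(\phi(\theta)-\phi(h))$ for $\theta\in[0,h]$, and extend $\psi$ by a constant to $[-H,-h]$. This continuous function represents $\xi$, and $\|\psi\|\le(1+2|v|)\|\xi\|$.

Divide by $\kappa$ the solution with initial function $\kappa\psi$. On $[0,T]$ this gives a $\mu_\kappa$-arc from $\xi$, with $\mu_\kappa\to0$ as $\kappa\downarrow0$. Its final norm is at most $M'e^{-aT}\|\xi\|$, where $M'$ is independent of $\kappa$, $\xi$ and $T$. By Lemma 2.1(i), the unforced arcs with the same schedules have defects tending to zero and satisfy the same bound up to $o(1)$. Lemma 2.1(iii) then gives a relaxed arc from $\xi$ that satisfies the bound. This is statement (d) of Proposition 3.1. $\Box$\\

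For example, (\ref{ci}) stays locally exponentially stable when its base system is replaced by $\dot x_1=x_2+b(t)x_1^2$, $\dot x_2=-\sin x_1(t-h)$, for any bounded continuous $b$. The next two examples show that part (i) needs both the delay and minimality.\\

{\bf Example 4.2:} Take $h=0$, any $\Delta\in[0,\pi/2]$, $y=x_1$, $R=\mathrm{diag}(1,1,0,0)$, and
\begin{equation}\label{counter}
\begin{aligned}
\dot x_1&=x_1+x_2,&\qquad \dot x_2&=x_2-7x_1+x_3,\\
\dot x_3&=x_3+x_4,&\qquad \dot x_4&=x_4-3x_3+12y .
\end{aligned}
\end{equation}
The open loop $12/[((s-1)^2+7)((s-1)^2+3)]$ has degree $4$. Thus all of (H1) and (H2) hold except $h>0$.

The base system has eigenvalues $1\pm i$ and $1\pm3i$, so its solutions satisfy $x(t+\pi)=-e^\pi x(t)$. A reset therefore occurs by time $\Delta+\pi$, and it leaves a state $(0,v,0,0)$. From that state, the base solution has
\begin{equation}\label{explicit}
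x_1=ve^t\sin t\cos^2t,\qquad x_3=2ve^t\sin^3t .
\end{equation}
For $v\ne0$ the next zero is at $t=\pi/2$, where $x_1=x_2=0$, and the reset sends the state to the origin. All solutions thus vanish after time $2\pi$, with a uniform overshoot bound. The loop is exponentially stable.

Now add to the right side of (\ref{counter}) the cubic vector field
\[
(2x_3^3+3x_3^2x_4,\ \ 7x_3^3,\ \ 0,\ \ -12x_3^3).
\]
Direct differentiation shows that $(x_1-x_3^3,x_2,x_3,x_4)$ obeys the linear base equation. From $(0,v,0,0)$, the component $x_3$ is still given by (\ref{explicit}), while
\[
x_1=ve^t\sin t\cos^2t+8v^3e^{3t}\sin^9t .
\]
For $v\ne0$, this function vanishes only at the multiples of $\pi$. There $x_3=x_4=0$, so the resets have no effect. The solution is unbounded however small $v$ is, and the origin is unstable.\\

{\bf Example 4.3:} Let $h=1$, $\dot x_1=y=-x_1(t-1)$, $\dot x_2=x_2$, $R=\mathrm{diag}(1,0)$ and $\Delta\ge0$. Only minimality fails. The equation for $x_1$ is exponentially stable, since $1<\pi/2$ \cite{hale}. If $x_1>0$ on $[t-2,t+1]\subset[0,\infty)$, then $x_1$ decreases on $[t-1,t]$, and
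\[
x_1(t+1)=x_1(t)-\int_{t-1}^tx_1(s)\,ds\le0,
\]
a contradiction. The same holds for $-x_1$. So $x_2$ is reset to zero within a fixed time, and the loop is exponentially stable. After $x_2^2$ is added to the first equation, however, the functions $x_2=ve^t$, $x_1=v^2e^{2t}/(2+e^{-2})$ form, for every $v\ne0$, an unbounded solution without resets.

\section{Conclusions}

Under (H1) and (H2), the ambiguous resets of the zero-crossing law do not change the growth rate of a time-delay loop. Its exponential stability is therefore robust, is always certified by a Lyapunov-Krasovskii functional with a timer and a sign, and carries over to the nonlinear and time-varying systems of Section 4.2. The examples show that this can fail without delay or without minimality.

The margins come from compactness arguments and are not explicit. The converse in Proposition 4.3 has been proved only without time regularization, and no instability theorem is claimed. Loops with several delayed channels, or with a linearized trigger different from the fed-back error, are not covered.

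\begin{thebibliography}{16}

\bibitem{clegg}
J.~C. Clegg, A nonlinear integrator for servomechanisms, Trans. AIEE 77 (1958) 41--42.

\bibitem{beker}
O.~Beker, C.~V. Hollot, Y.~Chait, H.~Han, Fundamental properties of reset control systems, Automatica 40 (2004) 905--915.

\bibitem{book}
A.~Ba\~nos, A.~Barreiro, Reset Control Systems, Springer, 2012.

\bibitem{BB09}
A.~Ba\~nos, A.~Barreiro, Delay-independent stability of reset systems, IEEE Trans. Automatic Control 54 (2009) 341--346.

\bibitem{BB10}
A.~Barreiro, A.~Ba\~nos, Delay-dependent stability of reset systems, Automatica 46 (2010) 216--221.

\bibitem{BD}
A.~Ba\~nos, M.~A. Dav\'o, Stability of time-delay reset systems with a nonlinear and time-varying base system, arXiv:1605.09174 (2016).

\bibitem{hale}
J.~K. Hale, S.~M. Verduyn Lunel, Introduction to Functional Differential Equations, Springer, 1993.

\bibitem{BMBD}
A.~Ba\~nos, J.~I. Mulero, A.~Barreiro, M.~A. Dav\'o, An impulsive dynamical systems framework for reset control systems, arXiv:1505.07673 (2015).

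\bibitem{GST}
R.~Goebel, R.~G. Sanfelice, A.~R. Teel, Hybrid Dynamical Systems: Modeling, Stability, and Robustness, Princeton University Press, 2012.

\bibitem{GT}
R.~Goebel, A.~R. Teel, Preasymptotic stability and homogeneous approximations of hybrid dynamical systems, SIAM Review 52 (2010) 87--109.

\bibitem{LT}
J.~Liu, A.~R. Teel, Hybrid systems with memory: existence and well-posedness of generalized solutions, SIAM J. Control Optim. 56 (2018) 1011--1037.

\bibitem{NZT}
D.~Ne\v{s}i\'c, L.~Zaccarian, A.~R. Teel, Stability properties of reset systems, Automatica 44 (2008) 2019--2026.

\bibitem{BB22}
A.~Ba\~nos, A.~Barreiro, Reset control systems: the zero-crossing resetting law, arXiv:2105.13950 (2021).

\bibitem{BFP}
C.~Briat, F.~Ferrante, C.~Prieur, Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions, arXiv:2607.17260 (2026).

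\bibitem{schreiber}
S.~J. Schreiber, On growth rates of subadditive functions for semiflows, J. Differential Equations 148 (1998) 334--350.

\bibitem{yoshizawa}
T.~Yoshizawa, Stability Theory by Liapunov's Second Method, Mathematical Society of Japan, 1966.

\end{thebibliography}

\end{document}
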